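# OPTIMAL BAYESIAN INFERENCE OVER UNBOUNDED TIME HORIZONS IN THE ZERO-FIELD ASYMMETRIC KINETIC ISING MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inference of the trajectory of a recurrent network of $n$ binary units. The units are updated in parallel for $K$ steps through one known matrix of i.i.d. Gaussian couplings, without external field and at any positive temperature. Each unit is observed through an arbitrary memoryless channel, and some units may be hidden. We prove a scalar formula for the mutual information per unit and per step. It holds when $n$ and $K$ diverge at any relative speed, and for any initial state, even one chosen with knowledge of the couplings. In particular it holds in the steady state. When the data include a Gaussian channel, the minimum mean-square error follows at all but countably many positive signal-to-noise ratios. The main ingredient is a loss-of-memory theorem: from every initial state, after a bounded number of steps, the network evolves over any fixed time window almost as if its couplings had been drawn afresh.

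## I. INTRODUCTION

Methods born in spin glass theory have turned many predictions about high-dimensional Bayesian inference into theorems. Single-letter formulas for the mutual information are known for spiked matrices [1], [2], generalized linear models [3], the committee machine [4], and multi-layer models with a fixed number of independent weight matrices [5], [6].

These proofs rest on the concentration of the overlap. For a signal with $n$ rows and $K$ columns the overlap is a $K\times K$ matrix. Barbier [7] showed that it concentrates under a small Gaussian perturbation, provided the free energy does; see also [8]–[10]. He proposed multi-layer models with vector-valued units as an application, and noted that free energy concentration is then hard to check. In [7] the number $K$ is fixed. For spiked matrices it has since been allowed to grow slowly [8], [11].

In this paper the columns are the successive states of a recurrent network. This is a multi-layer model whose $K$ layers share one matrix, and $K$ is the length of a recording. It can be far larger than $n$, and one wants above all to know what can be inferred in the steady state. The basic example is the asymmetric kinetic Ising model with hidden spins [12]. Bachschmid-Romano and Opper [13] analysed it with the replica method. They sent $n\to\infty$ first and took the overlap matrix to be diagonal in time.

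Long recordings raise a difficulty that is absent at fixed $K$. The classical rigorous mean-field limits concern fixed horizons [14], [15]. The Gaussian conditioning technique [16] can be pushed to nearly $n$ steps in some problems [17], but after $n$ steps the whole matrix has been revealed. Over longer times the network might find a rare attractor that no finite-time analysis sees. Physicists expect no frozen phase for fully asymmetric couplings [18]. To use this in a proof one must control all $2^n$ states at once, including at low temperature.

We obtain this control for the zero-field model at every positive temperature (Theorem 1). We then prove a scalar formula for the mutual information with no relation between $n$ and $K$ (Theorem 2).

The first theorem uses the mean-field map of Mézard and Sakellariou [19]. We show that it describes the dynamics from every state and that its orbits must nearly return to themselves. We then exclude non-trivial returns by a first-moment count, in the spirit of the counting of attractors in [20]. The second theorem also needs a formula at fixed horizon. We derive it by adaptive interpolation [2], using the matrix perturbation of [7], the order-preserving paths of [8] and the Hamilton–Jacobi viewpoint of [6], [9]. A covering argument then reduces the overlap matrix to a scalar.

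## II. OPTIMAL INFERENCE OF LONG TRAJECTORIES

### A. General setting

Let $J$ be an $n\times n$ matrix of i.i.d. $\mathcal N(0,1/n)$ entries. Given $J$, the states $X^0,X^1,\dots\in\{\pm1\}^n$ form a Markov chain with

$$\mathbb P(X^{k+1}=x\mid X^k,J)=\prod_{i=1}^n p\big(x_i\,|\,(JX^k)_i\big),\qquad p(x|z)=\frac{1+xF(z)}2. \tag{1}$$

The following is assumed throughout.

**Hypothesis 1 (Odd and noisy update).** The function $F:\mathbb R\to(-1,1)$ is odd and smooth, and each derivative of $\ln(1+F)$ of order at least one is bounded.

The *initial law*, that is the conditional law of $X^0$ given $J$, is arbitrary. It may for instance be the stationary law of the chain.

The signal is the $n\times K$ matrix $X=(X^1,\dots,X^K)$. The units carry i.i.d. labels $\theta_i$, independent of $J$ and of the chain. The data are generated independently as

$$Y_i^k\sim P_{\rm out}(\,\cdot\,|X_i^k,\theta_i),\qquad 1\le i\le n,\quad 1\le k\le K .$$

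Labels and data take values in standard Borel spaces. The function $F$, the kernel $P_{\rm out}$ and the law of the labels do not depend on $n$ or $K$. The statistician knows the model, $J$ and $\theta$.

For vectors of $\mathbb R^n$ we write $(v,w)=\frac1n\sum_iv_iw_i$ and $|v|^2=(v,v)$. For matrices, $A\cdot B={\rm Tr}\,A^\intercal B$ and $\|A\|^2=A\cdot A$.

### B. Examples

The choice $F(z)=\tanh\beta z$ satisfies Hypothesis 1 for every finite $\beta$. It gives the parallel Glauber dynamics of the fully asymmetric Sherrington–Kirkpatrick model. Non-monotone rules such as $F(z)=\frac9{10}\sin\beta z$ are also allowed.

In the hidden-spin problem of [12], [13] one takes $\theta_i\in\{0,1\}$ and $Y_i^k=\theta_iX_i^k$. The mutual information is then the entropy of the visible trajectory. Its rate is the entropy rate of a hidden Markov chain with $2^n$ states. Other examples are recordings with random erasures, flipped bits or additive noise.

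## III. THE PERTURBED MODEL, AND RESULTS

### A. The Gaussian channel and the scalar problem

For $\lambda\ge0$ we add the observation $Y^\lambda=\sqrt\lambda X+Z$, where $Z$ has independent standard Gaussian entries. The base model is $\lambda=0$. Set

$$i_{n,K}(\lambda)=\frac{I(X;Y,Y^\lambda\,|\,J,\theta)}{nK},\qquad {\rm MMSE}_{n,K}(\lambda)=\frac{\mathbb E\|X-\mathbb E[X|Y,Y^\lambda,J,\theta]\|^2}{nK}.$$

Let $\xi,\zeta$ be independent standard Gaussians, and put $F_s(z)=\mathbb EF(z+\sqrt s\,\xi)$. For $q\in[0,1]$, let $x\in\{\pm1\}$ have conditional mean $F_{1-q}(\sqrt q\,\xi)$ given $\xi$. Let $y\sim P_{\rm out}(\cdot|x,\theta_1)$. Define

$$\mathcal I(a,q)=I\big(x;\,y,\sqrt a\,x+\zeta\;\big|\;\xi,\theta_1\big),$$

$$i_*(\lambda)=\min_{q\in[0,1]}\ \sup_{a\ge0}\Big\{\mathcal I(\lambda+a,q)-\frac a2(1-q)\Big\}. \tag{2}$$

The supremum is lower semicontinuous in $q$. Hence there is a largest minimizer, which we call $q_*(\lambda)$.

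### B. Main results

The first result concerns the dynamics alone.

**Theorem 1 (Loss of memory).** Assume Hypothesis 1. For every $\epsilon>0$ and $\ell\ge1$ there exist $k_0,n_0$ such that the following hold for all $k\ge k_0$ and $n\ge n_0$.

(i) $\displaystyle \mathbb E\max_{x\in\{\pm1\}^n}\big\|\mathbb E[X^k(X^k)^\intercal\,|\,J,X^0=x]\big\|_{\rm op}\le\epsilon n$.

(ii) For every initial law one can construct a matrix $J'$, distributed as $J$ and independent of $X^k$, and states $\widetilde X^0=X^k,\widetilde X^1,\dots,\widetilde X^\ell$ with the following properties. Given $(J,J',X^k)$, the sequences $(X^{k+j})_j$ and $(\widetilde X^j)_j$ follow (1) with couplings $J$ and $J'$ respectively. Moreover $\mathbb E|X^{k+j}-\widetilde X^j|^2\le\epsilon$ for $j\le\ell$.

There is no upper bound on $k$. Part (i) says that the network cannot keep a macroscopic overlap with any direction, even when that direction and the initial state are tuned to $J$.

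The second result gives the limits of inference.

**Theorem 2 (Mutual information and MMSE at all horizons).** Assume Hypothesis 1. For every $\lambda\ge0$, uniformly over initial laws,

$$\lim_{\min(n,K)\to\infty}i_{n,K}(\lambda)=i_*(\lambda).$$

The function $i_*$ is concave. At every $\lambda>0$ where it is differentiable, hence outside a countable set,

$$\lim_{\min(n,K)\to\infty}{\rm MMSE}_{n,K}(\lambda)=1-q_*(\lambda).$$

In particular the limits of long time and large size commute. With the stationary initial law and $K\to\infty$ first, (2) is the limiting information rate of the true steady state. For $Y=X$ it reduces to the entropy rate $\mathbb E\,{\sf h}\big(\frac{1+F(\xi)}2\big)$, where $\sf h$ is the binary entropy.

We do not treat external fields or correlations between $J_{ij}$ and $J_{ji}$. The MMSE statement, unlike the mutual information formula, needs $\lambda>0$. Theorem 1 is not a bound on the mixing time in total variation, and we give no rates of convergence.

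## IV. PROOF OF THE LOSS OF MEMORY

Fix an arbitrary sequence of initial laws. For random quantities, $o(1)$ means convergence to zero in probability. In this section $C$ depends only on $F$. We use Talagrand's inequality [22]: any law $\nu$ on $\mathbb R^D$ can be coupled with $\mathcal N(0,sI)$ at expected squared Euclidean distance at most $2s\,{\rm KL}(\nu\|\mathcal N(0,sI))$.

**The mean-field map.** For $m\in[-1,1]^n$ let $\pi_m$ be the product law on $\{\pm1\}^n$ with mean $m$. On the ball $|v|\le1$ define, entry by entry,

$$Tv=F_{1-|v|^2}(Jv),\qquad\text{and put } m^k=T^kX^0 .$$

One step of the chain from a state $x$ is a sample of $\pi_{Tx}$. We need three elementary facts.

First, an update with field $z$ can be written $x_i={\rm sign}(F(z_i)-\tau_i)$, with independent thresholds $\tau_i$ uniform on $[-1,1]$. Two updates with fields $z,z'$ and the same thresholds satisfy

$$\mathbb E_\tau|x-x'|^2\le C|z-z'|. \tag{3}$$

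Second, $F_s(z)$ and $\ln(1\pm F_s(z))$ are Lipschitz in $(s,z)$ by Hypothesis 1. So on the event $\|J\|_{\rm op}\le3$, whose probability tends to one, for all $x,v,v'$,

$$|Tv-Tv'|+\tfrac1n\big|\ln\pi_{Tv}(x)-\ln\pi_{Tv'}(x)\big|\le C_0|v-v'|, \tag{4}$$

where $C_0$ depends only on $F$. Third, $\mathbb EF(\xi)=0$, so the Hermite expansion of $F$ gives

$$\mathbb EF_{1-s}(\sqrt s\,\xi)^2\le\gamma s\quad(0\le s\le1),\qquad\gamma=\mathbb EF(\xi)^2<1. \tag{5}$$

**Queries and tame subspaces.** Let $\mathbb P_0$ be the law under which $X^0$ is uniform and independent of $J$. The true law has density at most $2^n$ with respect to $\mathbb P_0$.

Vectors $w_1,\dots,w_M$ are called *queries* if each $w_j$ is a function of $X^0$, of $Jw_1,\dots,Jw_{j-1}$, and of auxiliary randomness independent of $(J,X^0)$. Apply Gram–Schmidt to obtain orthonormal vectors $e_1,\dots,e_M$, choosing a new direction by a fixed rule in degenerate cases. Under $\mathbb P_0$, each *innovation* $g_j=Je_j$ is a standard Gaussian vector independent of the past.

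Call a subspace $V\subset\mathbb R^n$ *tame* if $\|J\|_{\rm op}\le3$ and the following objects exist:

- a probability space $\Omega$ carrying a uniform index in $\{1,\dots,n\}$, through which we view $\mathbb R^n$ as a subspace of $L^2(\Omega)$;
- a linear map $U:V\to L^2(\Omega)$ such that $(Uv)_{v\in V}$ is a centred Gaussian family with covariance $(v,v')$, and $D=J-U$ has Hilbert–Schmidt norm at most $2$ on $V$.

For a probability measure $\mu$ on $\mathbb R^n$ put $\Lambda(\mu)=\sup_{|v|=1}\int(w,v)^2d\mu(w)$. If $\mu$ is carried by a tame subspace, then

$$\int|Dw|^2\,d\mu(w)\le4\Lambda(\mu). \tag{6}$$

**Lemma 3 (Tameness).** If $M$ is fixed, or diverges slowly enough, the span of $M$ queries is tame with probability tending to one.

*Proof.* Let $\mathcal W$ be the quadratic Wasserstein distance between $\mathcal N(0,I_M)$ and the empirical law of the $n$ rows of $(g_1,\dots,g_M)$. It is an $n^{-1/2}$-Lipschitz function of the innovations, and its $\mathbb P_0$-mean tends to zero. Gaussian concentration gives

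$$\mathbb P(\mathcal W>2)\le2^ne^{-(2-o(1))n}\to0 .$$

When $\mathcal W\le2$, take for $\Omega$ an optimal coupling and for $Ue_j$ its $j$-th Gaussian coordinate. ∎

**Clouds.** Consider a sequence of finitely supported laws $\mu$ on the unit ball, with vectors $|v|\le1$ and numbers $\sigma\in[0,1]$. We say that $\mu$ is a *cloud with centre $v$ and spread $\sigma$* if, for independent $w,w'\sim\mu$,

$$|w-v|^2=\sigma(1-|v|^2)+o(1),\qquad(w-v,w'-v)=o(1).$$

The second condition says that the second-moment operator of $w-v$ vanishes in Hilbert–Schmidt norm. Hence $(w-v,v)=o(1)$, the barycentre of $\mu$ is within $o(1)$ of $v$, and $\Lambda(\mu)\le|v|^2+o(1)$.

**Lemma 4 (Clouds shrink).** There is $c\in(0,1)$, depending only on $F$, with the following property. If a cloud with centre $v$ and spread $\sigma$ is carried by a tame subspace, then its image under $T$ is a cloud with centre $Tv$ and spread at most $(1-c)\sigma$.

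*Proof.* By (4) we may take $v$ to be the barycentre, so that $v\in V$. Write $\delta=w-v$, $s=1-|v|^2$ and $d=\sigma s$. We have $|w|^2=|v|^2+d+o(1)$, and $|D\delta|=o(1)$ by (6). So $Tw-Tv$ is within $o(1)$ in $L^2(\Omega)$ of

$$\delta^+=F_{s-d}(Jv+U\delta)-F_s(Jv).$$

We use the second-moment argument of [21]. For independent $\omega,\omega'\in\Omega$, let $\nu_{\omega\omega'}$ be the law of $(U\delta(\omega),U\delta(\omega'))$ under $\mu$. For two independent draws $\delta,\delta'$, the pair $(U\delta,U\delta')$ is Gaussian with covariance $dI_2+o(1)$. So the integral of a bounded Lipschitz function against $\nu_{\omega\omega'}$ has vanishing variance in $(\omega,\omega')$. Its mean is within $o(1)$ of the integral against $\mathcal N(0,dI_2)$. Thus the bounded-Lipschitz distance from $\nu_{\omega\omega'}$ to $\mathcal N(0,dI_2)$ tends to zero in probability.

The functions $F_{s-d}(b+\cdot)$ are bounded and Lipschitz uniformly in $b$. We may therefore substitute $b=Jv(\omega)$ and $b=Jv(\omega')$. With $\mathcal V(\omega)={\rm Var}_\xi F_{s-d}(Jv(\omega)+\sqrt d\,\xi)$ this gives, up to $o(1)$,

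$$\mathbb E_\mu[\delta^+(\omega)\delta^+(\omega')]=0,\qquad \mathbb E_\mu\,\delta^+(\omega)^2=\mathcal V(\omega),\qquad \mathbb E_\mu[\delta^+(\omega)^2\delta^+(\omega')^2]=\mathcal V(\omega)\mathcal V(\omega').$$

Square the first relation and integrate over $\omega,\omega'$. This shows that two independent copies of $\delta^+$ are asymptotically orthogonal. The other two relations show that $|\delta^+|^2$ concentrates at $d^+=\mathbb E_\Omega\mathcal V$.

By the Hermite expansion, $\mathcal V\le\sigma\,{\rm Var}_\xi F(Jv+\sqrt s\,\xi)$. The argument $Jv+\sqrt s\,\xi$ has second moment at most $9$. So the mean of $F^2$ at this argument is at most $1-c$, where $c=\frac34(1-\max_{|z|\le6}F(z)^2)$. Hence

$$d^+\le\sigma(1-c-|Tv|^2)\le(1-c)\,\sigma\,(1-|Tv|^2).\qquad∎$$

The lemma is deterministic. By passing to subsequences it also applies to random clouds, with convergence in probability.

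**Lemma 5 (Consequences for the orbit).** Let $N\to\infty$ slowly enough with $n$.

(a) Let $X^{a,k}$, $a\le N$, be conditionally independent runs of the chain from $X^0$. For fixed $k$, their empirical law at time $k$ is a cloud with centre $m^k$.

(b) For fixed $j,p$, one has $\int|T^py-m^{j+p}|^2\,d\pi_{m^j}(y)\le(1-c)^p+o(1)$.

(c) For every $\epsilon>0$ there is $R(\epsilon)$ with the following property. For fixed $L$, with probability tending to one, among any $R(\epsilon)$ terms of $m^0,\dots,m^L$ two are at distance at most $\epsilon$.

*Proof.* Suppose that $N$ points $w_a\in[-1,1]^n$ form a cloud. Independent samples from the laws $\pi_{w_a}$ then form a cloud with the same centre and spread $1$. Indeed, sampling changes the inner products between distinct points, and those with the centre, by $O(n^{-1/2})$.

All the vectors in (a) can be listed as queries. So (a) follows by induction from this remark and Lemmas 3 and 4. For (b), apply Lemma 4 $p$ times to $N$ independent samples of $\pi_{m^j}$, and use the law of large numbers given $(J,X^0)$.

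For (c) it suffices to prove the claim deterministically when $m^0,\dots,m^L$ lie in a tame subspace. If it fails, there is a sequence of such orbits containing more and more terms $m^k$ at mutual distances larger than $\epsilon$.

Fix $p$ with $2(1-c)^p<\epsilon^2$, discard the indices $k<p$, and consider the points $m^{k-p}$. By Ramsey's theorem they contain a subfamily of diverging size in which all norms agree up to $o(1)$, and so do all inner products between distinct terms. This subfamily is a cloud around its barycentre. By Lemma 4, typical pairs in its image under $T^p$ are at squared distance at most $2(1-c)^p+o(1)$. This is a contradiction. ∎

**Counting loops.** Part (c) forces a long orbit to nearly close up. The next lemma shows that this can only happen near zero.

**Lemma 6 (No loops).** For every $\delta\in(0,1)$ there are $\epsilon>0$ and $p$ such that, for all fixed indices with $j+p<k\le l$,

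$$\mathbb P\big(|m^k|\ge\delta,\ |m^j-m^l|\le\epsilon\big)\to0 .$$

*Proof.* Put $\kappa=(1-\gamma)\delta^2/8$. Choose $\epsilon\le\delta/2$ with $2C_0\epsilon\le\kappa^2/4$. Then choose $p$ with $\gamma^p\le\delta^2/8$ and $(1-c)^p\le\epsilon^2/8$. We work on the event $\|J\|_{\rm op}\le3$. With $L=l-j$, define a function of $J$ alone:

$$\mathcal T=\sum_{y\in\{\pm1\}^n}\pi_{T^Ly}(y)\ \mathbf 1\{|T^{k-j-1}y|\ge\delta/2\}.$$

*A loop makes $\mathcal T$ large.* Draw $y\sim\pi_{m^{j+1}}$. Apply Lemma 5(b) and Markov's inequality. Outside an event of vanishing probability for $(J,X^0)$, the inequalities

$$|T^{k-j-1}y-m^k|\le\epsilon,\qquad|T^{L-1}y-m^l|\le\epsilon$$

both hold with conditional probability at least $1/2$. On the event in the lemma, such a $y$ is counted in $\mathcal T$ and satisfies $|T^{L-1}y-m^j|\le2\epsilon$. By (4), $\pi_{T^Ly}(y)\ge e^{-2C_0\epsilon n}\pi_{m^{j+1}}(y)$. Summing over these $y$ gives

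$$\mathcal T\ge\tfrac12e^{-n\kappa^2/4}. \tag{7}$$

*The mean of $\mathcal T$ is small.* Fix a deterministic $y$ and consider the queries $y,Ty,\dots,T^{L-1}y$. Their innovations form a standard Gaussian $n\times L$ matrix $G$. For $a$ in the Euclidean unit ball of $\mathbb R^L$, let $\mathsf M(a)=F_{1-\|a\|^2}(Ga)$. If $a_i$ is the coordinate vector of $T^iy$, then $\|a_i\|=|T^iy|$ and $T^{i+1}y=\mathsf M(a_i)$.

Suppose $|T^{k-j-1}y|\ge\delta/2$. Then $|T^{i+1}y|^2\ge\gamma|T^iy|^2+\kappa$ for some $i<L$. Otherwise we would have $|T^{k-j-1}y|^2<\gamma^p+\kappa/(1-\gamma)\le\delta^2/4$. So $G$ belongs to

$$\mathcal B=\big\{G:\ |Ga|\le3\|a\|\text{ for all }a,\ \text{ and }\ |\mathsf M(a)|^2\ge\gamma\|a\|^2+\kappa\text{ for some }a\big\}.$$

Neither $\mathcal B$ nor the law of $G$ depends on $y$. Hence

$$\mathbb E\big[\mathcal T;\ \|J\|_{\rm op}\le3\big]\le\mathbb E_G\Big[\mathbf 1_{\mathcal B}\sum_y\sup_a\pi_{\mathsf M(a)}(y)\Big].$$

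Take a $1/n$-net of the ball with at most $(3n)^L$ points. On $\mathcal B$, moving $a$ to the net changes $\ln\pi_{\mathsf M(a)}(y)$ by at most $C$ and $|\mathsf M(a)|^2$ by at most $C/n$. The sum over $y$ is thus at most $C(3n)^L$. By (5) and Hoeffding's inequality, $\mathbb P(\mathcal B)\le(3n)^Le^{-n\kappa^2/2}$ for large $n$. Markov's inequality now shows that (7) has vanishing probability. ∎

**Proof of Theorem 1(i).** Fix $\delta$, take $\epsilon,p$ from Lemma 6, and put $M(\delta)=(p+1)R(\epsilon)$. In any fixed time range, with probability tending to one, at most $M(\delta)$ indices satisfy $|m^k|\ge\delta$. Otherwise we could select $R(\epsilon)$ of them with gaps larger than $p$. Lemma 5(c) would then produce a loop excluded by Lemma 6, with $k=l$.

Now fix $k>p+M(\epsilon/2)$. By what we just proved, with probability tending to one there are $j<k-p$ and $l\in[k,k+M(\epsilon/2)]$ with $|m^j|,|m^l|<\epsilon/2$. Lemma 6 then gives $|m^k|<\delta$. Choosing $X^0$ to maximize $|T^kx|$, we obtain

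$$\mathsf m_k:=\limsup_{n\to\infty}\big(\mathbb E\max_x|T^kx|^2\big)^{1/2}\longrightarrow0\qquad(k\to\infty). \tag{8}$$

Next choose $X^0$ to attain the maximum in (i). The conditional second-moment operator of $X^k$ is within $O(N^{-1/2})$ of the empirical one of $N$ runs. By Lemma 5(a), the left side of (i) is at most $n(\mathsf m_k^2+o(1))$. It is non-increasing in $k$, by the Markov property and convexity of the norm. This proves (i). ∎

**Proof of Theorem 1(ii).** Take the $N$ runs of Lemma 5(a). Query the states $X^{a,k}$ in order of increasing $k$, and of increasing $a$ for equal $k$. Sample $X^{a,k+1}$ immediately after the query $X^{a,k}$.

Let $\mathcal F_{a,k}$ be the information available just before this query. Let $P_{a,k}$ be the projector on the span of the earlier queries. Put

$$w_{a,k}=P_{a,k}X^{a,k},\qquad s_k^2=\frac1N\sum_a\mathbb E|w_{a,k}|^2 .$$

*Step 1: late states are almost orthogonal to the whole past.* We have

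$$JX^{a,k}=Jw_{a,k}+(1-|w_{a,k}|^2)^{1/2}g_{a,k},$$

where $g_{a,k}$ is the innovation. By the chain rule, the expected relative entropies of the conditional laws of the innovations with respect to $\mathcal N(0,I_n)$ sum to at most $n\ln2$. Talagrand's inequality couples $g_{a,k}$ with a standard Gaussian vector $g'_{a,k}$ independent of $\mathcal F_{a,k}$, in such a way that $\sum_a\mathbb E|g_{a,k}-g'_{a,k}|^2\le2\ln2$.

Let $x'$ be the update obtained with $g'_{a,k}$ in place of $g_{a,k}$. By (3), $\mathbb E|x'-X^{a,k+1}|^2$ vanishes on average over $a$. Given $\mathcal F_{a,k}$, the vector $x'$ has independent entries and mean $Tw_{a,k}$. The projector $P_{a,k+1}$ is $\mathcal F_{a,k}$-measurable and has rank $o(n)$. Hence $\mathbb E|P_{a,k+1}(x'-Tw_{a,k})|^2\to0$, and

$$s_{k+1}\le\Big(\frac1N\sum_a\mathbb E|Tw_{a,k}|^2\Big)^{1/2}+o(1).$$

On a tame subspace, (5) gives $|Tw|\le\sqrt\gamma\,|w|+C|Dw|$. The vectors $X^{a,k}-w_{a,k}$, $a\le N$, are orthogonal and have norm at most one. Together with Lemma 5(a), this shows that the empirical law of the $w_{a,k}$ has $\Lambda\le|m^k|^2+o(1)$. By (6),

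$$s_{k+1}\le\sqrt\gamma\,s_k+C\mathsf m_k+o(1).$$

By (8), $\limsup_ns_k\le\mathsf s_k$ for a sequence $\mathsf s_k\to0$ that does not depend on the initial laws.

*Step 2: refreshing the matrix.* Fix $k$, and let $\mathcal F=\mathcal F_{1,k}$ and $P=P_{1,k}$. All the states $X^{a,k}$ are $\mathcal F$-measurable. Under $\mathbb P_0$ and given $\mathcal F$, the restriction of $J$ to $\ker P$ is a fresh Gaussian matrix. Under the true law, its expected conditional relative entropy is at most $n\ln2$.

Talagrand's inequality therefore yields $J'$, distributed as $J$ and independent of $\mathcal F$, with

$$\mathbb E\|(J-J')(I-P)\|^2\le2\ln2 .$$

Here $J'P$ is drawn afresh, and the thresholds used after time $k$ are independent of $(J,J',\mathcal F)$.

Split $X^{a,k+j}$ along $P$ and $I-P$. The first part has norm at most $|w_{a,k+j}|$. For the second, combine the last display with the bound on $\Lambda$ from Lemma 5(a), as in (6). Cauchy–Schwarz gives

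$$\frac1N\sum_a\sum_{j<\ell}\mathbb E|(J-J')X^{a,k+j}|\le C\sum_{j<\ell}(\mathsf s_{k+j}+\mathsf m_{k+j})+o(1). \tag{9}$$

Pick a deterministic $a$ for which the inner sum obeys the same bound, and identify that run with $X$. Generate $\widetilde X$ from $X^k$ with couplings $J'$ and the same thresholds. By (3), the quantities $d_j=\mathbb E|X^{k+j}-\widetilde X^j|^2$ satisfy $d_0=0$ and

$$d_{j+1}\le C\,\mathbb E|(J-J')X^{k+j}|+C\sqrt{d_j}. \tag{10}$$

By (9) and (10) there is $k_0$, depending only on $F,\epsilon,\ell$, for which $\limsup_n\max_{j\le\ell}d_j<\epsilon$ at $k=k_0$. The sequence of initial laws was arbitrary, so $n_0$ can be chosen uniformly. For $k>k_0$, regard $X^{k-k_0}$ as the initial state. ∎

## V. THE FORMULA AT FIXED HORIZON

The channel $Y^\lambda$ can be absorbed into $P_{\rm out}$, so we take $\lambda=0$. For $b,q\in[0,1]$ let

$$W(b,q)=\sup_{a\ge0}\big\{\mathcal I(a,b)-\tfrac a2(1-q)\big\}\in[0,\ln2].$$

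Thus $i_*(0)=\min_qW(q,q)$. This section proves the following intermediate result.

**Proposition 7 (Fixed horizon).** Let $X^1$ be uniform and independent of $J$, and let the later states follow (1). For fixed $K$, and with $q_0=0$,

$$\lim_{n\to\infty}\frac1nI(X;Y|J,\theta)=\inf_{q_1,\dots,q_K\in[0,1]}\ \sum_{k=1}^KW(q_{k-1},q_k).$$

The right side is within $\ln2$ of $Ki_*(0)$.

**Systems of chains.** The proof needs a larger class of models. Consider nodes $\alpha=1,\dots,d$. Each node has at most one parent $\alpha^-<\alpha$, and distinct nodes have distinct parents. Each node has a colour $c(\alpha)$, and each colour has its own independent copy $J^c$ of $J$. Constants may now depend on $d$.

For a $d\times d$ matrix $q$, let $(\mathcal Sq)_{\alpha\beta}=q_{\alpha^-\beta^-}$ if $\alpha,\beta$ both have parents and share a colour. Set the other entries to zero. The map $\mathcal S$ and its adjoint $\mathcal S^*$ preserve the cone $\mathbb S_+$ of positive semidefinite matrices. The matrix $\mathcal SI$ is diagonal with entries in $\{0,1\}$.

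For $t\in[0,1]$ let $\Sigma_t=I-t\mathcal SI$. Let $\mathcal D_t$ be the set of pairs $h=(A,B)$ with $A\succeq0$ and $0\preceq B\preceq\Sigma_t$. Draw independent vectors $b_i\sim\mathcal N(0,B)$ and $g_i\sim\mathcal N(0,\Sigma_t-B)$. Generate the columns of $X\in\{\pm1\}^{n\times d}$ in order, by $X_i^\alpha\sim p(\cdot|z_i^\alpha)$ with

$$z_i=w_i(X)+g_i,\qquad w_i^\alpha(x)=\sqrt t\,(J^{c(\alpha)}x^{\alpha^-})_i+b_i^\alpha .$$

The matrix term is absent for a node without parent. The data consist of:

- the matrices, the labels $\theta$ and the fields $b$;
- the outputs $Y_i^\alpha\sim P_{\rm out}(\cdot|X_i^\alpha,\theta_i)$;
- the vectorial Gaussian channel of [7], written $\eta_i=AX_i+A^{1/2}\zeta_i$ with $\zeta_i\sim\mathcal N(0,I_d)$.

The density of $P_{\rm out}(\cdot|x,\theta_i)$ with respect to its average over $x=\pm1$, evaluated at $Y_i^\alpha$, has the form $1+x\chi_i^\alpha$ with $|\chi_i^\alpha|\le1$. Put $\bar p(x_i|w_i)=\mathbb E_{g_i}\prod_\alpha p(x_i^\alpha|w_i^\alpha+g_i^\alpha)$ and

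$$\mathcal Z=\sum_x\prod_i\Big[\bar p(x_i|w_i(x))\,e^{\eta_i\cdot x_i-\frac12x_i^\intercal Ax_i}\prod_\alpha(1+x_i^\alpha\chi_i^\alpha)\Big],\qquad f_n(t,h)=\frac1n\mathbb E\ln\mathcal Z .$$

Let $I_0=\mathcal I(0,0)$. Each spin is marginally uniform, so at $(t,h)=(1,0)$,

$$\tfrac1nI(X;Y|(J^c),\theta)=dI_0-f_n(1,0). \tag{11}$$

At $t=0$ the rows are i.i.d., and

$$\Psi_d(A,B):=f_n(0,h)=dI_0+\tfrac12{\rm Tr}A-I(X_1;Y_1,\eta_1|b_1,\theta_1).$$

The mutual information of a Gaussian channel is concave in its signal-to-noise matrix [24]. So $\Psi_d$ is convex in $A$.

**Proposition 8 (Matrix formula).** For every system of chains,

$$\lim_{n\to\infty}f_n(1,0)=\sup_{0\preceq q\preceq I}\ \inf_A\big\{\Psi_d(A,\mathcal Sq)-\tfrac12A\cdot q\big\}.$$

The infimum may be taken over any set between $\mathcal S^*\mathbb S_+$ and $\mathbb S_+$.

**Derivatives of the free energy.** Write $\langle-\rangle$ for the posterior expectation. Let

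$$u_i=\nabla_w\ln\bar p(x_i|w_i),\qquad\mathcal N_i=(\nabla_w^2\bar p/\bar p)(x_i|w_i).$$

Both are bounded by Hypothesis 1. For two posterior samples put $Q=x^\intercal x'/n$ and $R=u^\intercal u'/n$. Let $q_n=\mathbb E\langle Q\rangle$ and $r_n=\mathbb E\langle R\rangle$. These matrices are bounded, continuous in $(t,h)$, and positive semidefinite.

The function $\mathcal Z$ is the density of the data with respect to a reference law. Under that law the outputs follow the averaged channel, and $\eta_i\sim\mathcal N(0,A)$ is pure noise. So $nf_n$ is the reference mean of $\mathcal Z\ln\mathcal Z$. For a positive function $\mathcal Z$ of a parameter $s$ and of a centred Gaussian vector with covariance $\Gamma(s)$, the heat equation gives

$$\frac d{ds}\mathbb E[\mathcal Z\ln\mathcal Z]=\mathbb E\big[(1+\ln\mathcal Z)(\partial_s+\tfrac12\Gamma'\cdot\nabla^2)\mathcal Z\big]+\tfrac12\mathbb E\big[\mathcal Z\,(\nabla\ln\mathcal Z)^\intercal\Gamma'\,\nabla\ln\mathcal Z\big].$$

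Apply this to the Gaussian variables $\eta$, $b$ and $\sqrt tJ^c$. The first term vanishes when $A$ or $B$ varies. In the interior of the domain we obtain

$$\nabla_Af_n=\tfrac12q_n,\qquad\nabla_Bf_n=\tfrac12r_n,\qquad\partial_tf_n=\tfrac12\mathbb E\langle\mathcal SQ\cdot R\rangle+\tfrac1n\mathbb E[\mathcal A\ln\mathcal Z]. \tag{12}$$

Here

$$\mathcal A=\tfrac12\,\mathcal S(X^\intercal X/n-I)\cdot\sum_i\mathcal N_i$$

is evaluated at the signal. It has mean zero because the reference mean of $\mathcal Z$ is constant.

The matrices $q_n$ and $r_n$ are *non-decreasing in $(A,B)$* for the semidefinite order. Indeed, $\langle x_i\rangle$ and $\langle u_i\rangle$ are the conditional expectations, given the data, of $X_i$ and of $(\partial_z\ln p(X_i^\alpha|z_i^\alpha))_\alpha$. Increasing $A$ or $B$ leaves the law of $(X,z)$ unchanged and amounts to revealing more data.

In the next three lemmas all estimates are uniform in $(t,h)$ for bounded $A$.

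**Lemma 9 (Size of $\mathcal A$).** $\mathbb E\mathcal A^2\le C$.

*Proof.* We first show by induction on $\alpha$ that $(X^\alpha,X^\beta)=O(n^{-1/2})$ in every $L^p$ for $\beta<\alpha$. Condition on the spins, the matrix products and the columns of $b+g$ with index below $\alpha$. Since $\Sigma_t$ is diagonal, $z^\alpha$ is then the sum of i.i.d. centred Gaussians and of

$$\hat z=\sqrt t\,J^{c(\alpha)}PX^{\alpha^-}.$$

Here $P$ projects on the earlier queries to the same matrix, and $\hat z=0$ if $\alpha$ has no parent.

The norm $|PX^{\alpha^-}|$ is at most $C$ times the largest absolute overlap between distinct columns below $\alpha$. Indeed their Gram matrix is well conditioned if this overlap is below $1/(2d)$, and the bound is trivial otherwise. The entries of $X^\alpha$ are conditionally independent. Since $F$ is odd, their means are at most $C|\hat z_i|$ in absolute value. Hölder's inequality and the moment bounds on $\|J^c\|_{\rm op}$ complete the induction.

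Next, $\mathcal N_i$ is the conditional expectation, given $(X,(J^c),b)$, of the ratio $\nabla^2\prod_\alpha p/\prod_\alpha p$ evaluated at $(X_i,z_i)$. Consider the $(\alpha,\beta)$ entry of this ratio, with $\alpha\le\beta$. Given the matrices, $b$, $g$ and the columns of $X$ below $\beta$, these entries are bounded, centred and independent over $i$. So $\sum_i\mathcal N_i=O(\sqrt n)$ in $L^4$, and Cauchy–Schwarz concludes. ∎

The next lemma verifies a qualitative form of the free energy hypothesis of [7] for these models.

**Lemma 10 (Free energy concentration).** ${\rm Var}(\frac1n\ln\mathcal Z)\to0$.

*Proof.* The model is a function of two kinds of independent inputs. The first kind are standard Gaussians, which produce $(J^c),b,g,\zeta$. The second kind are site variables: at site $i$, the thresholds and the two possible values of each $\chi_i^\alpha$.

Define the distance between inputs as the Euclidean distance of the Gaussians plus $n^{-1/2}$ times the number of differing sites. By the Gaussian Poincaré and Efron–Stein inequalities, $1$-Lipschitz functions have variance at most $C$. Applied to the distance from an event, this shows that two events of probability at least $\epsilon$ are at distance at most $C/\sqrt\epsilon$.

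Call an input good if $\|J^c\|_{\rm op}\le3$ for all $c$, the columns of $b,g,\zeta$ have norm at most $C$, and

$$\#\{i:|F(z_i^\alpha)-\tau_i^\alpha|\le s\}\le n(s+n^{-1/4})\quad\text{for all }\alpha\text{ and }s>0.$$

Inputs are good with probability tending to one. For the last condition, use Hoeffding's inequality on a grid of values of $s$.

Take two good inputs at bounded distance. By the last condition, $|z^\alpha-z'^\alpha|=o(1)$ implies $|X^\alpha-X'^\alpha|=o(1)$. By induction on $\alpha$, the two signals differ at $o(n)$ sites. So do the arrays $\chi$, and the columns of $\eta-\eta'$ have norm $o(1)$.

Now write $2^{-nd}\mathcal Z=\int e^{\mathcal H}d\nu$, where $\nu$ is the product law on spins with means $\chi$. The function $\ln\bar p$ is Lipschitz in $w$ and has linear growth. So on good inputs $\mathcal H/n$ is Lipschitz in the columns of $x,b,\eta$ for $|\cdot|$, and in the matrices for the operator norm. The two laws $\nu,\nu'$ can be coupled so as to always agree outside $o(n)$ sites. Hence the two values of $\frac1n\ln\mathcal Z$ differ by $o(1)$.

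Apply this to the good inputs below the $2\epsilon$-quantile of $\frac1n\ln\mathcal Z$ and to those above its $(1-2\epsilon)$-quantile. It gives concentration in probability. Finally, $|\ln\mathcal Z|/n$ is at most $C$ times one plus the operator norms of the matrices and the norms of the columns of $b,\eta$. This gives the required uniform integrability. ∎

We also need a pointwise form of the overlap concentration of [7]; related estimates appear in [8], [10]. Put $\mathcal R_n=\partial_tf_n-\frac12\mathcal Sq_n\cdot r_n$ and

$$\Delta_\delta(t,h)={\rm Tr}\big[q_n(t,A+\delta I,B)-q_n(t,A,B)\big].$$

**Lemma 11 (Overlap concentration).** For fixed $\delta\in(0,1]$, one has $|\mathcal R_n|\le C\Delta_\delta^{1/4}+o(1)$, with $C$ independent of $\delta$.

*Proof.* By (12) and Lemmas 9 and 10, it suffices to prove this bound for $\mathbb E\langle\|Q-q_n\|\rangle$.

For $0\preceq H\preceq I$, add the observation $Y'=\sqrt\delta\,XH^{1/2}+Z'$ with fresh Gaussian noise. This replaces $A$ by $A+\delta H$. Let $m,m'$ be the posterior means before and after. Then $\mathbb E\|m'-m\|^2\le n\Delta_\delta$.

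*Thermal fluctuations.* Take $H=I$. Let $\Gamma$ be the $nd\times nd$ posterior covariance, and $\mathbb E'$ the expectation given the old data. Under $\mathbb E'$, the covariance of $Y'$ is $I+\delta\Gamma$ and its cross-covariance with $m'$ is $\sqrt\delta\,\Gamma$. Therefore

$$\sqrt\delta\,\|\Gamma\|^2=\mathbb E'\big[(m'-m)\cdot\Gamma(Y'-\sqrt\delta\,m)\big]\le\big(\mathbb E'\|m'-m\|^2\big)^{1/2}\,\|\Gamma\|\,(1+\delta nd)^{1/2}.$$

So $\mathbb E\|\Gamma\|^2/n^2\le d\Delta_\delta+o(1)$. Since $\langle\|Q-\langle Q\rangle\|^2\rangle\le C\|\Gamma\|_{\rm op}/n$, we get

$$\mathbb E\langle\|Q-\langle Q\rangle\|\rangle\le C\Delta_\delta^{1/4}+o(1).$$

*Quenched fluctuations.* The increment $\ln\mathcal Z'-\ln\mathcal Z$ is the conditional log-density of $Y'$ with respect to the standard Gaussian law. Compare it with the log-density of a shifted Gaussian,

$$\mathcal L=\sqrt\delta\,Y'\cdot mH^{1/2}-\tfrac\delta2\|mH^{1/2}\|^2 .$$

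Their difference is a log-likelihood ratio. By (12) and monotonicity, its mean is

$$n\big[f_n(A+\delta H)-f_n(A)\big]-\tfrac{n\delta}2H\cdot q_n\le\tfrac{n\delta}2\Delta_\delta .$$

Its negative part has mean at most $1/e$, so its $L^1$ norm is at most $n\delta\Delta_\delta/2+1$. Moreover

$$\mathcal L-\tfrac{n\delta}2H\cdot\langle Q\rangle=\delta\,(X-m)H\cdot m+\sqrt\delta\,Z'\cdot mH^{1/2}$$

has $L^1$ norm at most $C\delta(n\mathbb E\|\Gamma\|_{\rm op})^{1/2}+C\sqrt n$.

By Lemma 10, $(\ln\mathcal Z'-\ln\mathcal Z)/n$ is within $o(1)$ of a constant in $L^1$. Dividing by $\delta$, we obtain $\mathbb E|H\cdot(\langle Q\rangle-q_n)|\le C\Delta_\delta^{1/4}+o(1)$. The matrix $\langle Q\rangle=m^\intercal m/n$ is symmetric, and finitely many admissible $H$ span the symmetric matrices. ∎

**Interpolation paths.** Fix $t\in(0,1)$ and an interior point $h_0=(A_0,B_0)$ of $\mathcal D_t$. For $0\le s\le t$ consider one of the two equations

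$$\dot h=(\mathcal S^*r_n,\ \mathcal Sq)\qquad\text{or}\qquad\dot h=(\mathcal S^*r_n,\ \mathcal Sq_n). \tag{13}$$

Here $0\preceq q\preceq I$ is fixed, and $q_n,r_n$ are evaluated at $(t-s,h(s))$. The proof of Lemma 9 gives $q_n\preceq(1+o(1))I$. So for large $n$, a solution started near $h_0$ exists and stays inside $\mathcal D_{t-s}$.

**Lemma 12 (Good paths).** Let $\mathcal E$ be a countable set of shifts $e$ such that $h_0+e$ is interior to $\mathcal D_t$. For either equation in (13) there are solutions $h_n$ with $h_n(0)\to h_0$ and

$$\int_0^t|\mathcal R_n(t-s,h_n(s)+e)|\,ds\to0\quad\text{for every }e\in\mathcal E.$$

*Proof.* Suppose first that $\mathcal E$ is finite. Fix a large integer $M$ and put $\delta=M^{-2}$. Let $h^j$ be a solution started at $h_0+j\delta(I,I)$, for $0\le j\le M$.

The velocity is non-decreasing in $h$. So $h^{j+1}-h^j$ is non-decreasing as long as it is positive, and hence it stays above $\delta(I,I)$. By monotonicity and telescoping,

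$$\sum_{j<M}\Delta_\delta(t-s,h^j(s)+e)\le d .$$

For some $j$, the integral of $\Delta_\delta$ along each shifted path is therefore at most $d|\mathcal E|/M$. Apply Lemma 11, let $n\to\infty$, and then let $M\to\infty$. A diagonal choice gives the claim, also for countable $\mathcal E$. ∎

**Proof of Proposition 8.** By (12) and Lemmas 9 and 10, the functions $f_n$ are uniformly Lipschitz for bounded $A$.

*Lower bound.* Follow a good path of the first equation in (13), with $\mathcal E=\{0\}$. By (12),

$$\frac d{ds}f_n(t-s,h_n(s))=\tfrac12r_n\cdot\mathcal Sq-\mathcal R_n=\tfrac12q\cdot\dot A-\mathcal R_n .$$

Hence, for some $A\in\mathcal S^*\mathbb S_+$ depending on $n$,

$$f_n(t,h_0)=\Psi_d(A_0+A,B_0+t\mathcal Sq)-\tfrac12A\cdot q+o(1).$$

Bound the right side below by its infimum over $\mathcal S^*\mathbb S_+$. Then let $n\to\infty$, $h_0\to0$ and $t\to1$, and take the supremum over $q$.

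*Upper bound.* Take a subsequence realizing $\limsup_n f_n(t,0)$ along which $f_n(t,\cdot)$ converges locally uniformly to a Lipschitz function $f$. By Rademacher's theorem we can choose $h_0$, arbitrarily close to $0$, at which $f$ has a gradient $\frac12(q,r)$.

Choose a basis of the pairs of symmetric matrices made of positive semidefinite pairs. Let $\mathcal E$ consist of $0$ and the small rational multiples, of either sign, of these basis elements. Follow a good path of the second equation in (13), and put

$$E_e(s)=f_n(t-s,h_n(s)+e)-f_n(t-s,h_n(s)).$$

With primes denoting values on the shifted path, (12) gives

$$\dot E_e=-\tfrac12\mathcal S(q_n'-q_n)\cdot(r_n'-r_n)-\mathcal R_n'+\mathcal R_n .$$

The two differences in the first term are semidefinite with the same sign as $e$. So that term is non-positive. Monotonicity also gives $\frac12e\cdot(q_n,r_n)\le E_e(s)$. Therefore, uniformly in $s$,

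$$\tfrac12e\cdot(q_n,r_n)\le E_e(0)+o(1)=f(h_0+e)-f(h_0)+o(1).$$

Use this for $e$ and $-e$, and let $e\to0$ along each basis direction. Since $f$ is differentiable at $h_0$, it follows that $(q_n,r_n)\to(q,r)$ uniformly along the path.

The endpoint of the path thus tends to $(A_1,B_1)=h_0+t(\mathcal S^*r,\mathcal Sq)$, and $q=2\nabla_A\Psi_d(A_1,B_1)$. In particular $0\preceq q\preceq I$. Integrating (12) along the path and using convexity in $A$,

$$f(h_0)=\Psi_d(A_1,B_1)-\tfrac t2\mathcal Sq\cdot r=\min_{A\succeq0}\big\{\Psi_d(A,B_0+t\mathcal Sq)-\tfrac12A\cdot q\big\}+\tfrac12A_0\cdot q .$$

Take the supremum over $q$, and let $h_0\to0$ and $t\to1$. This upper bound has the infimum over $\mathbb S_+$, so it does not exceed the lower bound. ∎

**Proof of Proposition 7.** Call a single chain of $K$ nodes *tied* if it has one colour, and *untied* if its colours are distinct. Let $v_{\rm t}$ and $v_{\rm u}$ be the corresponding limits in Proposition 8. The model of Proposition 7 is the tied chain. Write $\mathcal S_{\rm t}$ for its map.

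*The untied chain.* Here $\mathcal Sq$ is diagonal, and we may restrict $A$ to diagonal matrices. Then $\Psi_K$ is a sum of scalar terms $\Psi_1(a,b)=I_0+a/2-\mathcal I(a,b)$. Hence

$$v_{\rm u}=KI_0-\inf_{q_1,\dots,q_K}\sum_kW(q_{k-1},q_k). \tag{14}$$

*The bound $v_{\rm t}\ge v_{\rm u}$.* Take $q$ diagonal, so that $B=\mathcal S_{\rm t}q$ is diagonal. When $A$ is also diagonal, the $K$ coordinates of the single-site problem are independent given the label, and their posterior means are centred. So $\nabla_A\Psi_K$ is diagonal there. By convexity, deleting the off-diagonal entries of any $A\succeq0$ does not increase $\Psi_K(A,B)$. The infimum for the tied chain is therefore the same as for the untied one.

*The bound $v_{\rm t}\le v_{\rm u}$.* Consider the system with nodes $(k,j)\in\{1,\dots,K\}\times\mathbb Z/K\mathbb Z$. The node $(k,j)$ has colour $j$ and, for $k\ge2$, parent $(k-1,j-1)$. This system consists of $K$ untied chains that are independent given the matrices and labels. Its partition function at $(1,0)$ factorizes, so its limit is $Kv_{\rm u}$.

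Now group its nodes by colour. For any $K\times K$ matrix $0\preceq q\preceq I$, insert $q\oplus\dots\oplus q$ in Proposition 8. Its image under $\mathcal S$ is $\mathcal S_{\rm t}q\oplus\dots\oplus\mathcal S_{\rm t}q$. Every $A\in\mathcal S^*\mathbb S_+$ is block diagonal for this grouping, and $\Psi$ is additive over blocks. Therefore

$$Kv_{\rm u}\ge K\inf_{A\succeq0}\big\{\Psi_K(A,\mathcal S_{\rm t}q)-\tfrac12A\cdot q\big\}.$$

The supremum of the right side over $q$ is $Kv_{\rm t}$. With (11) and (14), this proves the formula.

*Constant profiles are optimal up to a boundary term.* We claim that for $b\le b'$ and $q\le q'$,

$$W(b,q)+W(b',q')\le W(b,q')+W(b',q). \tag{15}$$

Let $a,a'$ be trial values for the two terms on the left.

- If $a\ge a'$, use $a,a'$ in that order on the right. The gain is $(a-a')(q'-q)/2\ge0$.
- If $a<a'$, use $a',a$. The gain is $\int_a^{a'}[\partial_a\mathcal I(s,b)-\partial_a\mathcal I(s,b')]\,ds$, which is non-negative because $\partial_a\Psi_1$ is non-decreasing in $b$.

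Replace $q_0$ by $q_K$ in the sum, at a cost of at most $\ln2$. The first arguments are now a permutation of the second ones. Sorting them by (15), as in [25], gives the lower bound $\sum_kW(q_k,q_k)\ge Ki_*(0)$. Conversely, the constant profile $q_k=q_*(0)$ has value at most $Ki_*(0)+\ln2$. ∎

## VI. FROM FIXED TO UNBOUNDED HORIZONS

**Lemma 13 (Continuity of the information).** Let $x,x'\in\{\pm1\}^{n\times\ell}$ be jointly distributed with a variable $S$ that includes $\theta$. Suppose that they disagree in an expected fraction at most $\epsilon\le1/2$ of their entries. Their channel outputs $Y,Y'$ satisfy

$$|I(x;Y|S)-I(x';Y'|S)|\le n\ell\,\big({\sf h}(\epsilon)+\epsilon\ln2\big).$$

*Proof.* Let $\mathcal M$ record the set of disagreements and the values of $x$ on it. By subadditivity and concavity, $H(\mathcal M)$ is at most the right side. We have

$$I(x;Y|S)-I(x;Y|S,\mathcal M)=I(\mathcal M;Y|S)\in[0,H(\mathcal M)],$$

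and likewise for $x'$. Given $\mathcal M$, the outputs on the disagreement set carry no information, and the remaining inputs coincide. So the two informations conditioned on $\mathcal M$ are equal. ∎

**Proof of Theorem 2: mutual information.** As before we may take $\lambda=0$. Fix $\ell$, and condition on the states at times $0,\ell,2\ell,\dots$ Each has entropy at most $n\ln2$. Given these states, $J$ and $\theta$, the blocks between them are independent. Removing the conditioning on the right endpoint of a block changes its information by at most $n\ln2$. Hence

$$I(X;Y|J,\theta)=\sum_{0\le j<\lfloor K/\ell\rfloor}\mathcal G_{j\ell}+O\big(nK/\ell+n\ell\big), \tag{16}$$

with an absolute implied constant, where

$$\mathcal G_k=I\big(X^{k+1},\dots,X^{k+\ell};\,Y^{k+1},\dots,Y^{k+\ell}\,\big|\,X^k,J,\theta\big)\le n\ell\ln2 .$$

Let $G(y)$ be the same block information for a deterministic starting state $y$. Apply Theorem 1(ii), and then Lemma 13 with $S=(J,J',X^k,\theta)$. Since $J'$ is independent of $X^k$, for all $k\ge k_0$ and $n\ge n_0$,

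$$|\mathcal G_k-\mathbb EG(X^k)|\le n\,o_\epsilon(1).$$

Here $o_\epsilon(1)\to0$ as $\epsilon\to0$ at fixed $\ell$.

By permutation invariance, $G(y)$ depends only on the magnetization $(y,\mathbf 1)$. By (3) and Lemma 13, $G/n$ is a continuous function of it, with a modulus independent of $n$. Theorem 1(i) gives $\mathbb E(X^k,\mathbf 1)^2\le\epsilon$. So $\mathbb EG(X^k)/n$ is within $o_\epsilon(1)+o(1)$ of the average of $G(y)/n$ over uniform $y$.

That average is within $\ln2$ of the normalized information in Proposition 7 with $\ell+1$ columns. It therefore equals $\ell\,i_*(0)+O(1)$ for large $n$, with an absolute implied constant. The blocks starting before time $k_0$ contribute $O(n(k_0+\ell))$ to (16). We conclude that, uniformly over initial laws,

$$\limsup_{\min(n,K)\to\infty}|i_{n,K}(0)-i_*(0)|\le O(1/\ell)+o_\epsilon(1).$$

Let $\epsilon\to0$ and then $\ell\to\infty$.

**Proof of Theorem 2: MMSE.** By the I-MMSE relation [23], $i_{n,K}$ is concave with derivative $\frac12{\rm MMSE}_{n,K}$. So $i_*$ is concave, and ${\rm MMSE}_{n,K}(\lambda)\to2i_*'(\lambda)$ at each $\lambda>0$ where this derivative exists. It remains to identify it.

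Write $q_*=q_*(\lambda)$. We claim that $\partial_a\mathcal I(\lambda,q_*)\ge(1-q_*)/2$. Otherwise $q_*<1$, and the strict reverse inequality persists for slightly larger $q$. At $q_*$ and at such $q$ the supremum in (2) is attained at $a=0$, so it equals $\mathcal I(\lambda,q)$. This is non-increasing in $q$ by (12), which contradicts the maximality of $q_*$.

By the claim and concavity, $a\mapsto\mathcal I(a,q_*)-a(1-q_*)/2$ is non-decreasing on $[0,\lambda]$. Its supremum over $a\ge\lambda$ is thus its supremum over $a\ge0$. Using $q_*$ as a trial point in (2) gives, for every $\lambda'\ge0$,

$$i_*(\lambda')\le i_*(\lambda)+\tfrac12(\lambda'-\lambda)(1-q_*).$$

Hence $i_*'(\lambda)=(1-q_*)/2$ wherever the derivative exists. ∎
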